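# When the support is worth exactly nothing: exact estimation under sparsity in finite samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled minimax risk of sparse estimation is known to approach the risk of an oracle that knows the support. We show that the two risks are *equal*, in fixed dimension, beyond a finite signal strength. In the Gaussian sequence model, we locate this threshold up to $o(1)$. To this accuracy it depends only on $p-s$, and it can lie far below the threshold of support recovery. Under Gaussian design, a finite threshold exists if and only if $n\ge s+5$, whatever the value of $p$. We find its order for fixed $n$, and its sharp value whenever $s=o(n\wedge p)$. The optimal estimators push the selected coefficients away from zero.

## 1 Introduction

### 1.1 Statement of the problem

Consider the sequence model
$$Y=\beta+\sigma\xi\in\mathbb R^p \tag{1}$$
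and the regression model
$$Y=X\beta+\sigma\xi\in\mathbb R^n, \tag{2}$$
where all entries of $\xi$ and of $X\in\mathbb R^{n\times p}$ are independent standard Gaussian variables. Let $1\le s<p$ and $n\ge s+2$. Denote by $\Omega^p_{s,a}$ the set of vectors of $\mathbb R^p$ with at most $s$ non-zero components, each of magnitude at least $a$. Ndaoud (2019) introduced the scaled minimax risk
$$\phi(s,a)=\inf_{\hat\beta}\sup_{\beta\in\Omega^p_{s,a}}\mathbf E_\beta\|\hat\beta-\beta\|^2 .$$
We write $\phi$ for this risk in model (1). We write $\phi_n$ in model (2), where the expectation includes the design. By rescaling, we take $\sigma=1$ throughout.

If the support is revealed, the minimax risks become $s$ and $R(n,s)$ respectively, where
$$R(n,k)=\frac{k}{n-k-1}.$$
Ndaoud speaks of exact estimation when $\phi(s,a)/s\to1$. We take the word "exact" literally, and say that **the support is free** if
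$$\phi(s,a)=s,\qquad\text{respectively}\qquad \phi_n(s,a)=R(n,s).$$
Both risks are non-increasing in $a$. Let $a^*(p,s)$ and $a^*(n,p,s)$ be the infima of the scales at which the support is free, with $\inf\emptyset=\infty$.

Every selector errs with positive probability, so one might expect both thresholds to be infinite. We ask three questions.

- Can the support be free at a finite scale?
- If so, must it be recoverable at that scale?
- How many observations are needed in model (2)?

The proofs are collected in the Appendix.

**Notation.** Set $m=p-s$, $d=n-s$ and $f(k)=k\log(p/k)$, with $f(0)=0$. Define
$$n^*(p,s,a)=\max_{1\le k\le s}\frac{2k\log(p/k)}{\log(1+ka^2)} .$$
The standard Gaussian tail function is $\bar\Phi$. For a set $A$ of columns, $X_A^+$ is the pseudo-inverse of $X_A$, $P_A$ is the projector on its range, and $P_A^\perp=\mathbb I-P_A$. The least squares estimator supported on $A$ is $\hat\beta^A\in\mathbb R^p$, and $\mathrm{RSS}(A)=\|P_A^\perp Y\|^2$. Positive constants $c,C$ may change from line to line.

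### 1.2 Related literature

The closest results are the following.

- In model (1), Ndaoud (2019) proves that $\phi=s(1+o(1))$ when $a\ge(1+\epsilon)\sqrt{2\log(p/s)}$ and $s/p\to0$. Ndaoud (2020) obtains the regression counterpart, in polynomial time, for designs with vanishing restricted isometry constant. Guo, Weng and Maleki (2022) derive higher-order expansions over other classes indexed by the signal strength. All these results are asymptotic.
- Butucea et al. (2018) show that exact support recovery in model (1) requires a scale of about $\sqrt{2\log(p-s)}+\sqrt{2\log s}$.
- In model (2), Wang, Wainwright and Ramchandran (2010) use Fano's inequality to obtain necessary conditions for support recovery, essentially of the form $n\ge n^*$. Our Theorem 4 adapts their argument. The term $k=s$ of $n^*$ is the all-or-nothing threshold of Reeves, Xu and Zadik (2019) for binary signals.
- The oracle values are classical; see Mourtada (2022) for $R(n,s)$. Restricting a location parameter to a half-line or a cone leaves its minimax risk unchanged, although the usual estimator becomes inadmissible (Katz, 1961; Marchand and Strawderman, 2012). We use this inadmissibility to pay for variable selection.

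We know of no earlier result giving equality with the oracle risk at a finite scale.

### 1.3 Main contribution

In model (1), the threshold is always finite. As $m=p-s\to\infty$, uniformly in $s$,
$$a^*(p,s)=\sqrt{2\log m}+\sqrt{2\log\log m-\log\log\log m+O(1)} .$$
In model (2), for every $p>s$,
$$a^*(n,p,s)<\infty\iff n\ge s+5 .$$
For fixed $n\ge s+5$, the threshold has order $p^{s/(n-s-4)}$. When $s=o(n\wedge p)$, the support becomes free at $n=(1+o(1))\,n^*$. This last result holds at every signal strength, including the range $n\ll s\log(p/s)$ where restricted isometry fails.

The mechanism is as follows. By Stein's identity, replacing a unit-variance observation $y$ by $y+g(y)$ changes the risk by $\mathbf E(2g'+g^2)$. For $g(y)=1/y$ the integrand is $-1/y^2$, which is the computation behind Hardy's inequality. An outward correction therefore gains about $\theta^{-2}$ on a large coefficient $\theta$.

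This gain vanishes at infinity, so it does not lower the oracle's minimax risk. It can, however, cover selection errors whose cost vanishes faster. That cost is exponentially small in model (1), and of order $\theta^{2-d}$ in model (2). When $d=4$ the cost and the gain have the same order, and the constants decide.

## 2 Lower bounds: when the support has a price

The first lemma lets $s-k$ coefficients go to infinity. It explains why $p-s$ and $n-s$ govern the problem.

**Lemma 1.** *Let $0\le k\le s$, and let $\pi$ be a compactly supported prior on $\Omega^{m+k}_{k,a}$. Let $r(\pi)$ be its Bayes risk in model (1), and $r_{d+k}(\pi)$ its Bayes risk in model (2) with $d+k$ observations. Then*
$$\phi(s,a)-s\ge r(\pi)-k,\qquad \phi_n(s,a)-R(n,s)\ge\frac{n-1}{d+k-1}\Big(r_{d+k}(\pi)-\frac k{d-1}\Big).$$

The choice $k=0$ gives $\phi\ge s$ and $\phi_n\ge R(n,s)$. The next three theorems give conditions for strict inequality.

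**Theorem 2.** *Let $\mu_m$ be the median of the maximum of $m$ independent standard Gaussian variables. If $a^2\bar\Phi(a-\mu_m)>2$, then $\phi(s,a)>s$.*

**Theorem 3.** *In model (2), we have $\phi_n(s,a)>R(n,s)$ in each of the following cases:*

1. *$n\le s+4$, for all $a>0$ and all $p>s$;*
2. *$n\ge s+5$, $p\ge C_n$ and $a\le c_np^{s/(n-s-4)}$, where $c_n,C_n>0$ depend only on $n$.*

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that $\phi_n(s,a)>R(n,s)$ whenever $n\wedge p\ge C_\epsilon s$ and $n\le(1-\epsilon)n^*(p,s,a)$.*

## 3 Exactly minimax estimators

We begin with model (1). Let $t=t_m>2$ solve $2(m+1)te^{-t^2/2}=1$. Let $\hat S$ be the set of indices $j$ such that $|Y_j|$ exceeds $t$ and is among the $s$ largest magnitudes. Define
$$\hat\beta_j=\Big(Y_j+\frac{\operatorname{sign}(Y_j)}{4+2(|Y_j|-a)_+}\Big)\mathbf 1(j\in\hat S). \tag{3}$$

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For all $1\le s<p$, if $t_m^2\bar\Phi(a-t_m)\le c_0$, then estimator (3) satisfies*
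$$\sup_{\beta\in\Omega^p_{s,a}}\mathbf E_\beta\|\hat\beta-\beta\|^2=\phi(s,a)=s .$$

In model (2), set $g_n(x)=x/(1+nx^2)$, acting coordinatewise on vectors. Define
$$\hat S\in\arg\min_{|A|\le s}\Big\{\frac n2\log\mathrm{RSS}(A)+\mathrm{pen}(|A|)\Big\},\qquad \hat\beta=\hat\beta^{\hat S}+g_n(\hat\beta^{\hat S}). \tag{4}$$

**Theorem 6.** *Let $n\ge s+5$. There are constants $K,C_n$, depending only on $n$, with the following property. If $a\ge C_np^{s/(n-s-4)}$, then estimator (4) with $\mathrm{pen}(j)=\frac nd\,j\log(Kp)$ satisfies*
$$\sup_{\beta\in\Omega^p_{s,a}}\mathbf E_\beta\|\hat\beta-\beta\|^2=\phi_n(s,a)=\frac{s}{n-s-1}. \tag{5}$$

To reach the sharp constant in high dimension, we use a penalty that counts the unused places in the support.

**Theorem 7.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. If $n\wedge p\ge C_\epsilon s$ and $n\ge(1+\epsilon)n^*(p,s,a)$, then (5) holds for estimator (4) with $\mathrm{pen}(j)=-(1+\epsilon/2)f(s-j)$.*

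## 4 Phase transitions

**Corollary 8.**

1. *In model (1), $a^*(p,s)$ is finite. As $m\to\infty$, uniformly in $s$,*
$$a^*(p,s)=\sqrt{2\log m}+\sqrt{2\log\log m-\log\log\log m+O(1)} .$$
2. *In model (2), $a^*(n,p,s)$ is finite if and only if $n\ge s+5$. For such fixed $n$ and $s$, we have $a^*(n,p,s)\asymp p^{s/(n-s-4)}$ as $p\to\infty$.*
3. *If $s=o(p)$ and $s\log(p/s)=o(n)$, then $a^*(n,p,s)\sim\sqrt{2\log (p)/n}$.*

To compare with the known transitions, take $s\sim p^\gamma$ with $0<\gamma<1$, and $a=\sqrt{2r\log p}$, in model (1). There are four regimes.

1. *Hard recovery, $r<1-\gamma$.* The risk has order $s\log(p/s)$.
2. *Asymptotically exact estimation, $1-\gamma<r<1$.* Here $\phi/s\to1$, but $\phi>s$.
3. *Free but unrecoverable support, $1<r<(1+\sqrt\gamma)^2$.* Here $\phi=s$ for all large $p$. Yet by Butucea et al. (2018), the worst-case expected number of errors of any selector grows as a power of $p$.
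4. *Free and recoverable support, $r>(1+\sqrt\gamma)^2$.*

**Remark 9.** The boundary $r=1$ comes from signals with one coefficient at the scale $a$ and all the others much larger. Such signals do not affect the limit of $\phi/s$, which is why $\log(p/s)$ gives way to $\log(p-s)$.

## 5 Conclusion

Beyond a finite scale, knowing the support does not change the minimax risk at all. Under Gaussian design, five observations more than the sparsity are necessary and sufficient for this to happen. Our estimators use $s$ and $\sigma$, and estimator (4) searches over all supports. We leave open the range in which (5) can be attained in polynomial time.

## Appendix

We use the following facts. Here $Z$ is an $N\times k$ standard Gaussian matrix with $k\le N$, and $\zeta$ is an independent standard Gaussian vector.

**(F1)** Each diagonal entry of $(Z^\top Z)^{-1}$ has the law of $1/\chi^2_{N-k+1}$. Hence $\mathbf E\operatorname{tr}(Z^\top Z)^{-1}=R(N,k)$ for $N\ge k+2$.

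**(F2)** Let $T\subsetneq A$, with $A\setminus T$ disjoint from the support of $\beta$. Given $Y$ and the columns outside $A\setminus T$, the ratio $\mathrm{RSS}(A)/\mathrm{RSS}(T)$ has law $\mathrm{Beta}(\frac{n-|A|}2,\frac{|A\setminus T|}2)$. This follows from rotation invariance.

**(F3)** For $x>0$,
$$\mathbf P(\|Z^+\|\ge x)\le\Big(\frac{e\sqrt N}{(N-k+1)x}\Big)^{N-k+1}.$$
This is Proposition A.3 of Halko, Martinsson and Tropp (2011); the case $k=1$ is a chi-square bound. It follows that for $k\le N/2$ and $1\le q\le N/4$, the $L^q$ norms of $\|Z^+\|$ and $\|Z^+\zeta\|$ are at most $C/\sqrt N$ and $C\sqrt{(k+q)/N}$ respectively.

**(F4)** For a given prior, let $w_A$ be the posterior probability of the support $A$, and $\bar\beta_A$ the posterior mean given that support. The Bayes risk equals $r_0+r_1$, where $r_0$ is the Bayes risk with known support and
$$r_1=\tfrac12\,\mathbf E\sum_{A,A'}w_Aw_{A'}\|\bar\beta_A-\bar\beta_{A'}\|^2 .$$
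Suppose that the coefficients on the support $S$ are i.i.d., with a smooth compactly supported density of Fisher information $I$. Then the van Trees inequality (Gill and Levit, 1995), applied given $(X,S)$, yields $r_0\ge\mathbf E\operatorname{tr}(X_S^\top X_S+I\,\mathbb I)^{-1}$.

### Proof of Lemma 1

Split the coordinates into a set $T$ of size $s-k$ and its complement $B$. Draw $\beta_B\sim\pi$ and $\beta_T=a\mathbf 1+L\mathbf u$, with $\mathbf u$ uniform on $[0,1]^T$. This prior is supported on $\Omega^p_{s,a}$.

Centre the posterior at the true $\beta_T$. As $L\to\infty$, the cube $L([0,1]^T-\mathbf u)$ increases almost surely to $\mathbb R^T$. By dominated convergence, the error of the posterior mean tends almost surely to
$$\big(X_T^+(\xi-X_B\delta),\ \delta\big).$$
Here $\delta$ is the error of the posterior mean of $\beta_B$ in the model $P_T^\perp Y=P_T^\perp X_B\beta_B+P_T^\perp\xi$.

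Given $X_T$, this is model (2) with $d+k$ observations, and $\delta$ is independent of $(P_TX_B,P_T\xi)$. Write $r=r_{d+k}(\pi)$. Fatou's lemma and (F1) give
$$\phi_n\ge r+(1+r)R(n,s-k).$$
The claim follows because $1+R(n,s-k)=\frac{n-1}{d+k-1}$ and $1+R(n,s)=\frac{n-1}{d+k-1}\big(1+\frac k{d-1}\big)$.

For model (1), take $X=\mathbb I$. The limiting error is then $(\xi_T,\delta)$. ∎

### Proof of Theorem 2

Take $k=1$ and $\beta=ae_J$, with $J$ uniform on $m+1$ indices. The Bayes risk is
$$a^2\,\mathbf E\Big(1-\sum_jw_j^2\Big)\ge a^2\,\mathbf E\big(1-\max_jw_j\big)=a^2\inf_{\hat J}\mathbf P(\hat J\ne J). \tag{6}$$
The best $\hat J$ picks the largest observation. It errs with probability $\mathbf P(a+\xi_0<\max_{1\le j\le m}\xi_j)\ge\frac12\bar\Phi(a-\mu_m)$. Now apply Lemma 1. ∎

### Proof of Theorem 3

**Case 1.** Here $d\in\{2,3,4\}$. By Lemma 1, it suffices to find a prior on $\Omega^2_{1,a}$ whose Bayes risk with $d+1$ observations exceeds $1/(d-1)$.

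Let $h$ be smooth, positive on $(0,1)$ and zero elsewhere. For $M\ge1$, let $\vartheta$ have the symmetric density
$$\pi(\vartheta)\propto|\vartheta|\,h^2\big(M^{-1}\log|\vartheta|\big).$$
Let $I$ be its Fisher information, and let $H=\mathbf E\vartheta^{-2}$. A change of variables gives
$$\frac IH=\frac{\int(h+2h'/M)^2}{\int h^2}\longrightarrow1\qquad(M\to\infty).$$
Take $\beta=L\vartheta e_J$, with $J$ uniform on $\{1,2\}$. We let $L\to\infty$ with $M$ fixed. Set $\rho_j=\|X_j\|$ and $E_j=\mathrm{RSS}(\{j\})/2$.

By (F4), for every $\alpha\in[0,1]$,
$$r_0\ge\mathbf E\frac1{\rho_1^2+I/L^2}\ge\frac1{d-1}-\Big(\frac I{L^2}\Big)^\alpha\mathbf E\rho_1^{-2-2\alpha}.$$
For $d\le3$, take $2\alpha=d-3/2$, so that the last term is $o(L^{2-d})$. For $d=4$, take $\alpha=1$, so that it equals $I/(3L^2)$.

By symmetry, $r_1=\mathbf E(w_2\|\bar\beta_1\|^2\mid J=1)$. Condition on $J=1$ and on $(\vartheta,X_1,\xi,\rho_2)$. Then $2E_2/\|Y\|^2\sim\mathrm{Beta}(d/2,1/2)$. Hence the density of $E_2$ at a fixed $y>0$ is asymptotic to
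$$\frac{2^{d/2}\,y^{d/2-1}}{\mathrm B(d/2,1/2)\,(L|\vartheta|\rho_1)^d}.$$
The marginal likelihood of $J=j$ is proportional to
$$\rho_j^{-1}e^{-E_j}\int\pi\Big(\frac{\sqrt{\|Y\|^2-2E_j}+x}{L\rho_j}\Big)e^{-x^2/2}\,dx .$$
So for fixed $E_2=y$ we have $\|\bar\beta_1\|/L\to|\vartheta|$ and $w_2/w_1\to\lambda e^{E_1-y}$, where
$$\lambda=\frac{\rho_1\,\pi(\vartheta\rho_1/\rho_2)}{\rho_2\,\pi(\vartheta)} .$$
Fatou's lemma gives
$$\liminf_{L\to\infty}L^{d-2}r_1\ge\kappa:=\frac{2^{d/2}}{\mathrm B(d/2,1/2)}\,\mathbf E\Big[|\vartheta|^{2-d}\rho_1^{-d}\int_0^\infty\frac{\lambda\,y^{d/2-1}}{\lambda+e^{y-E_1}}\,dy\Big]>0 .$$
This settles $d=2$ and $d=3$.

For $d=4$ we need $\kappa>I/3$. The prefactor equals $3$. The variable $E_1$ has density $xe^{-x}$ and is independent of $(\vartheta,\rho_1,\rho_2)$. Moreover,
$$\iint_{\mathbb R_+^2}\frac{\lambda xy}{\lambda e^x+e^y}\,dx\,dy\ge\frac\lambda{1+\lambda}\iint_{\mathbb R_+^2} xy\,e^{-(x\vee y)}\,dx\,dy=\frac{6\lambda}{1+\lambda}.$$
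Under the tilted density $\pi(\vartheta)/(H\vartheta^2)$, the variable $M^{-1}\log|\vartheta|$ has density proportional to $h^2$ for every $M$. Under this law, therefore, $\lambda\to\rho_1^2/\rho_2^2$ in probability as $M\to\infty$. It follows that
$$\liminf_{M\to\infty}\frac\kappa H\ge18\,\mathbf E\frac1{\rho_1^2(\rho_1^2+\rho_2^2)}=18\cdot\frac83\cdot\frac1{48}=1 .$$
The computation uses the independence of $\rho_1^2/(\rho_1^2+\rho_2^2)\sim\mathrm{Beta}(5/2,5/2)$ and $\rho_1^2+\rho_2^2\sim\chi^2_{10}$. Since $I/H\to1$, we have $\kappa>I/3$ for large $M$.

**Case 2.** Constants depend only on $n$, and $a$ and $p$ are large. Draw the support $S$ uniformly among sets of size $s$. Draw $\beta_i/a$, $i\in S$, independently from a fixed smooth density that is positive exactly on $(1,4)$ and has finite Fisher information.

By (F3), $\mathbf E\operatorname{tr}(X_S^\top X_S)^{-2}<\infty$. Hence (F4) gives
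$$r_0\ge R(n,s)-Ca^{-2},\qquad r_1\ge a^2\,\mathbf E(1-w_S).$$

For $|A|=s$, let $\mathcal E_A$ be the event on which:

- $\mathrm{RSS}(A)\le1$;
- the $s$ coefficients of $\hat\beta^A$ lie in $[2a,3a]$;
- the singular values of $X_A$ lie in $[1/3,3]$.

Let $\mathcal E\subset\mathcal E_S$ require in addition that the singular values of $X_S$ lie in $[1,2]$. Then $\mathbf P(\mathcal E)\ge c$. On $\mathcal E_A$, the marginal likelihood of $A$ has order $a^{-s}$. Therefore $1-w_S\ge c$ on $\mathcal E\cap\mathcal E_A$ whenever $A\ne S$.

Condition on $(S,X_S,Y)$ in $\mathcal E$, and let $A$ be disjoint from $S$. By (F2), $\mathbf P(\mathrm{RSS}(A)\le1)\ge ca^{-d}$. On this event, $y=P_AY/a$ has norm in $[\sqrt s,7\sqrt s]$.

Given the range of $X_A$, the matrix of $X_A$ in an orthonormal basis of that range has a fixed density, positive almost everywhere. The other two conditions of $\mathcal E_A$ hold in a neighbourhood of $\frac{\|y\|}{2.5\sqrt s}O$, where $O$ is an orthogonal matrix sending $\mathbf 1/\sqrt s$ to $y/\|y\|$. By compactness, $\mathbf P(\mathcal E_A)\ge ca^{-d}$.

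Let $A'\ne A$ also be disjoint from $S$. On $\mathcal E_A$ we have $\mathrm{RSS}(A\cap A')\ge(2a/3)^2$. So (F2) gives $\mathbf P(\mathcal E_{A'}\mid\mathcal E_A)\le Ca^{-d}$. When $p^sa^{-d}$ is small, Bonferroni's inequality yields $\mathbf P(\bigcup_A\mathcal E_A)\ge cp^sa^{-d}$. Thus
$$\phi_n(s,a)-R(n,s)\ge a^{-2}\big(cp^sa^{4-d}-C\big).$$
Take $a=c_np^{s/(d-4)}$ with $c_n$ small. The right side is positive, and $p^sa^{-d}\to0$ as $p\to\infty$. Monotonicity covers smaller $a$. ∎

### Proof of Theorem 4

It suffices to argue along sequences with $s=o(n\wedge p)$. For some $k\le s$,
$$n\log(1+ka^2)\le2(1-\epsilon)f(k).$$
By monotonicity we may increase $a$ until equality holds. Then $na^2\ge2(1-\epsilon)\log(p/k)\to\infty$.

In Lemma 1, take $\beta=a\sum_{i\le k}e_{J_i}$, where the $J_i$ are independent and uniform on disjoint blocks of size $\lfloor(m+k)/k\rfloor$. Each response has variance $1+ka^2$. By independence of the $J_i$, the mutual informations satisfy
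$$\sum_iI(J_i;Y\mid X)\le I(\beta;Y\mid X)\le\frac n2\log(1+ka^2)=(1-\epsilon)f(k).$$
By Fano's inequality, the $k$ optimal error probabilities sum to at least $k(\epsilon-o(1))$. Applying (6) in each block gives
$$r_{d+k}(\pi)\ge ka^2(\epsilon-o(1))>\frac k{d-1}.\qquad ∎$$

### Proof of Theorem 5

By Lemma 1, it suffices to bound the risk by $s$. By symmetry, assume $\beta\ge0$, and let $S$ be its support.

*The gain.* Let $q(y)=1/(4+2y_+)$. Then $2q'+q^2$ equals $-\frac34(2+y)^{-2}$ for $y>0$, and $\frac1{16}$ for $y<0$. Fix $i\in S$ and put $x=\beta_i-a\ge0$. Stein's identity, followed by Jensen's inequality on $\{\xi_i>0\}$, gives
$$\mathbf E\big(Y_i+q(Y_i-a)-\beta_i\big)^2-1\le\frac{\bar\Phi(x)}{16}-\frac3{8(2.8+x)^2}\le-\frac1{8(3+x)^2}. \tag{7}$$
For the last step, the Gaussian hazard rate exceeds $0.79$ on $\mathbb R_+$. So $(2.8+x)^2\bar\Phi(x)$ is decreasing, and hence at most $3.92$.

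*The selection errors.* Fix $m$ coordinates outside $S$. Let $M$ be the maximum of $t$ and of $|\xi_j|$ over these coordinates. If $Y_i>M$, then $i\in\hat S$ and $\hat\beta_i=Y_i+q(Y_i-a)$. Otherwise, the loss at $i$ is at most $\beta_i^2+(|\xi_i|+1)^2$.

If $|S|=s$, the number of false positives is at most the number of $i\in S$ with $Y_i\le M$. Each of them costs at most $(M+1)^2$.

If $|S|=s-l$ with $l\ge1$, the expected cost of all false positives is at most
$$(m+l)\,\mathbf E\big[(|\xi_1|+\tfrac14)^2\mathbf 1(|\xi_1|>t)\big]\le2(m+l)te^{-t^2/2}=\frac{m+l}{m+1}\le l .$$

In both cases, by (7), it remains to prove that
$$Q_i:=\mathbf E\big[\big(\beta_i^2+(|\xi_i|+1)^2+(M+1)^2\big)\mathbf 1(Y_i\le M)\big]\le\frac1{8(3+x)^2}.$$
Set $N=M-t$ and $b=\beta_i-t$. Taking $c_0$ small makes $b\ge a-t\ge\bar\Phi^{-1}(c_0/4)$ as large as we wish. We have $\mathbf P(N>y)\le e^{-ty-y^2/2}$ for $y\ge0$, and
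$$Q_i\le C\,\mathbf E\big[(t^2+b^2+\xi_i^2+N^2)\mathbf 1(N-\xi_i\ge b)\big].$$
Bounding the indicator by $e^{2(N-\xi_i-b)}$ shows that the terms other than $t^2$ contribute at most $Ce^{-b}$. The same holds for $t^2$ when $t\le2(b+1)$.

When $t>2(b+1)$, we use that the hazard rate is at most $b+1$ on $(-\infty,b]$. This gives
$$\mathbf P(N-\xi_i\ge b)=\mathbf E\bar\Phi(b-N)\le\bar\Phi(b)\,\mathbf Ee^{(b+1)N}\le2\bar\Phi(b).$$
Since $\bar\Phi(b)\le e^{-x}\bar\Phi(a-t)$, we conclude that
$$Q_i\le C\big(t^2\bar\Phi(b)+e^{-b}\big)\le C\big(c_0+e^{-(a-t)}\big)e^{-x}.$$
This is at most $1/(8(3+x)^2)$ for all $x\ge0$ if $c_0$ is small enough. ∎

### The gain in model (2)

For the next two proofs, fix $\beta\in\Omega^p_{s,a}$ with support $S$, and set
$$l=s-|S|,\qquad \Gamma=\sum_{i\in S}\frac1{n\beta_i^2},\qquad z=\hat\beta^S-\beta .$$
For a candidate support $A$, write
$$T=S\cap A,\quad U=S\setminus A,\quad V=A\setminus S,\quad u=|U|,\quad v=|V|,\quad b=\|\beta_U\|^2.$$
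Note that $v\le l+u$.

**Lemma 10.** *Suppose that $d\ge5$ and $na^2\ge C$, where $C$ depends only on an upper bound for $n/d$. Then*
$$\mathbf E\|z+g_n(\hat\beta^S)\|^2\le R(n,s)-\frac{l+\Gamma/2}n .$$

*Proof.* For $i\in S$, put $\theta=\sqrt n\beta_i$ and $\zeta=\sqrt nz_i$. Given $X$, we have $\zeta\sim\mathcal N(0,\tau)$, where $\tau\sim n/\chi^2_{d+l+1}$. Thus $\mathbf E\tau\ge1$, and $\mathbf E\tau^{5/2}$ is bounded in terms of $n/d$. By Stein's identity,
$$\mathbf E\big(\zeta+g_1(\theta+\zeta)\big)^2-\mathbf E\tau=\mathbf E\big[2\tau g_1'(\theta+\zeta)+g_1^2(\theta+\zeta)\big].$$
If $|\theta|$ is large and $|\zeta|\le|\theta|/20$, then $g_1'(\theta+\zeta)\le-0.9\,\theta^{-2}$ and $g_1^2(\theta+\zeta)\le1.11\,\theta^{-2}$. Also $|g_1'|\le1$ and $g_1^2\le1$ everywhere. The right side is therefore at most
$$-0.69\,\theta^{-2}+C|\theta|^{-3}\,\mathbf E\big[(1+\tau)|\zeta|^3\big]\le-\tfrac12\theta^{-2}.$$
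Sum over $i\in S$, divide by $n$, and use $R(n,s-l)\le R(n,s)-l/n$. ∎

### Proof of Theorem 6

Constants depend only on $n$, and not on $K$. Let $\Lambda=(Kp)^{2/d}$, with $K$ large enough that $\Lambda\ge2$. Since $\mathrm{RSS}(S)\le\|\xi\|^2$ and $g_n^2\le1/(4n)$,
$$\mathbf E\|\hat\beta-\beta\|^2\le\mathbf E\|z+g_n(\hat\beta^S)\|^2+\sum_{A\ne S}e_A,$$
where
$$e_A=\mathbf E\Big[\big(2\|\hat\beta^A-\beta\|^2+1\big)\mathbf 1\big(\mathrm{RSS}(A)\le\Lambda^{u-v}\|\xi\|^2\big)\Big].$$
We use the following density bound. A Gaussian vector of dimension at least $d$ with covariance $\tau\mathbb I$ has squared norm at most $x$ with probability at most $(x/\tau)^{d/2}$.

*Sets with $u=0$.* These exist only if $l\ge1$. The event in $e_A$ implies $\|P_A^\perp\xi\|^2\le2\Lambda^{-v}\|P_A\xi\|^2$. Also,
$$\|\hat\beta^A-\beta\|^2\le\|P_A\xi\|^2\operatorname{tr}(X_A^\top X_A)^{-1}.$$
Conditioning on $(X_A,P_A\xi)$ gives $e_A\le C(Kp)^{-v}$. There are at most $p^v$ sets $V$ of size $v$, so these terms sum to at most $C/K$. We fix $K$ so that this is at most $1/n\le l/n$.

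*Sets with $u\ge1$.* Here $b\ge a^2\ge1$. Given $(X_A,\xi)$, we have $Y-X_A\beta_A\sim\mathcal N(\xi,b\,\mathbb I)$. So $\hat\beta^A$ and $\mathrm{RSS}(A)$ are conditionally independent. The conditional mean of $\|\hat\beta^A-\beta\|^2$ is at most
$$b+(b+\|\xi\|^2)\operatorname{tr}(X_A^\top X_A)^{-1}.$$
Hence $e_A\le C(Kp)^{u-v}b^{1-d/2}$. These terms sum to at most
$$C(Kp)^s\max_{i\in S}|\beta_i|^{2-d}\le C(Kp)^sa^{4-d}\,\Gamma .$$
This is at most $\Gamma/(2n)$ if $a\ge C_np^{s/(d-4)}$. Lemmas 10 and 1 complete the proof. ∎

### Proof of Theorem 7

We argue along a sequence with $s=o(n\wedge p)$. All $o(\cdot)$ terms are uniform in $\beta$ and $A$. On $[0,2s]$, the function $f$ is increasing and subadditive, and $k=o(f(k))$. The term $k=1$ of $n^*$ gives $na^2\ge2\log p$. By Lemmas 10 and 1, it suffices to prove that
$$\mathbf E\|\hat\beta-\beta\|^2-\mathbf E\|z+g_n(\hat\beta^S)\|^2\le o\Big(\frac{l+\Gamma}n\Big). \tag{8}$$
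Note that $l+\Gamma$ can be arbitrarily small.

Put $\eta=\epsilon/10$, and define
$$I_U=\frac n2\log(1+b),\qquad W_A=I_U+f(v),\qquad W=W_{\hat S}.$$
The assumption on $n$ gives $I_U\ge(1+10\eta)f(u)$. In particular,
$$(1+4\eta)f(u)\le(1-3\eta)I_U. \tag{9}$$

**Step 1: probability of a given error.** Let $N=l+u$ and $\gamma=1/\log(p/s)$. We have
$$f(N-v)+f(v)-f(N)\le v\log(eN/v)\le\gamma N+v\log(1/\gamma).$$
By subadditivity,
$$\Delta:=f(l+u-v)-f(l)\le(1+o(1))f(u)-(1-o(1))f(v)+o(l).$$
Let $\varrho_U=\mathrm{RSS}(S)/\mathrm{RSS}(T)\le1$ and $B_A=\mathrm{RSS}(A)/\mathrm{RSS}(T)$. The event $\hat S=A$ implies
$$B_A\le\varrho_U\,e^{2(1+5\eta)\Delta/n}.$$
Set $t=(1-\eta)n/2$ and $\alpha=(n-|A|)/2$. By (F2),
$$\mathbf E(B_A^{-t}\mid X_S,\xi)=\frac{\Gamma_0(\alpha-t)\,\Gamma_0(\alpha+v/2)}{\Gamma_0(\alpha)\,\Gamma_0(\alpha-t+v/2)}\le\Big(\frac\alpha{\alpha-t}\Big)^v\le(2/\eta)^v,$$
where $\Gamma_0$ is Euler's Gamma function.

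Let $F_{U,v}$ be the event that $S\setminus\hat S=U$ and $|\hat S\setminus S|=v$. Apply Markov's inequality and sum over the at most $e^{f(v)+v}$ sets $V$. Since $1+3\eta<(1-\eta)(1+5\eta)<1+4\eta$, we get
$$\mathbf P(F_{U,v}\mid X_S,\xi)\le\varrho_U^t\exp\big((1+4\eta)f(u)-3\eta f(v)+o(l)\big). \tag{10}$$

We next bound $\varrho_U$ for $U\ne\emptyset$. We have
$$\varrho_U\le\frac{\|P_T^\perp\xi\|^2}{\|P_T^\perp(\xi+X_U\beta_U)\|^2}.$$
Put $y=\log(1+b)$ and $\kappa=e^{-(1-\eta)y}$. If $\varrho_U\ge\kappa$, then a sum of $n-|T|\ge n/2$ independent copies of $\zeta_1^2-\kappa(\zeta_1+\sqrt b\,\zeta_2)^2$ is non-negative, where $\zeta_1,\zeta_2$ are independent standard Gaussian variables. This quadratic form has trace $1-\kappa(1+b)<0$ and determinant $-\kappa b$. The optimized Chernoff bound gives
$$\mathbf P(\varrho_U\ge\kappa)\le\Big(1+\frac{(\kappa(1+b)-1)^2}{4\kappa b}\Big)^{-n/4}=\Big(1+\frac{\sinh^2(\eta y/2)}{1-e^{-y}}\Big)^{-n/4}.$$
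Since $\sinh x\ge xe^{x/2}/2$, the last fraction is at least $\frac{\eta^2y}{16}e^{\eta y/2}\ge e^{\eta^2y/16}-1$. With $\nu=\eta^2/32$, we obtain $\mathbf P(\varrho_U\ge\kappa)\le e^{-\nu I_U}$. Therefore
$$\mathbf E\varrho_U^{\nu t}\le\kappa^{\nu t}+e^{-\nu I_U}\le2e^{-\nu(1-2\eta)I_U}.$$

Following Gallager (1965), we raise the right side of (10) to the power $\nu\le1$, which leaves it an upper bound for the probability. Take expectations, use (9), and set $\lambda=\nu\eta/2$. Then
$$\mathbf P(F_{U,v})\le2\exp\big(-2\lambda(I_U+f(v))+o(l)\big), \tag{11}$$
and the factor $2$ is not needed when $U=\emptyset$.

**Step 2: moments of $W$.** We have $\sum_{1\le v\le s}e^{-\lambda f(v)}=o(1)$, and $U=\emptyset$ forces $v\le l$. So (11) gives
$$Q:=\log\mathbf Ee^{\lambda W}\le o(l)+\log(1+4\Sigma),\qquad \Sigma=\sum_{U\ne\emptyset}e^{-\lambda I_U}.$$
Let $x_i=n\beta_i^2\ge2\log p$ for $i\in S$. If $b\le1$, then $I_U\ge\sum_{i\in U}x_i/4$. If $b>1$, then $e^{-\lambda I_U}\le2^{4-\lambda n/2}b^{-4}$. Hence
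$$1+\Sigma\le\prod_{i\in S}\big(1+e^{-\lambda x_i/4}\big)+2^{s+4-\lambda n/2}\,n^4\sum_{i\in S}x_i^{-4}.$$
Since $s=o(n)$ and $\sum_ix_i^{-4}\le\Gamma\wedge\Gamma^4$, it follows that $Q=o\big(l+(\Gamma\wedge\Gamma^4)\big)$. In particular $Q\le s$.

If $Q\le1$, then $\mathbf E(\lambda W)^4\le24(e^Q-1)\le48Q$. In all cases, $\mathbf P(\lambda W>Q+x)\le e^{-x}$. As $l$ is an integer, these two bounds give
$$\|W\|_{L^4}\le C\lambda^{-1}(Q+Q^{1/4})=o(l+\Gamma). \tag{12}$$
For any fixed $C$, Jensen's inequality also gives
$$\|e^{CW/n}\|_{L^4}\le e^{CQ/(\lambda n)}\le2. \tag{13}$$

**Step 3: effect of a fixed wrong support.** Fix $A\ne S$. Let $B=U\cup V$, $j=|B|$, and
$$D_A=\hat\beta^A-\hat\beta^S,\qquad \Xi_A=\|D_A\|^2+|\langle z,D_A\rangle|.$$
We claim that for $1\le r\le cn$,
$$\|\Xi_A\|_{L^r}\le C\omega,\qquad\text{where }\ \omega=b+(1+b)\frac{j+r}n. \tag{14}$$
Write $\delta=D_A$. The normal equations give
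$$z_U=(P_T^\perp X_U)^+\xi,\qquad z_V=0,$$
$$(z+\delta)_U=-\beta_U,\qquad (z+\delta)_V=(P_T^\perp X_V)^+(\xi+X_U\beta_U),$$
$$z_T=X_T^+\xi-X_T^+X_Bz_B,\qquad \delta_T=-X_T^+X_B\delta_B .$$
By (F3), $\|z_B\|$ and $\|\delta_B\|$ have $L^{8r}$ norms at most $C\sqrt\omega$.

The vectors $z_B$ and $\delta_B$ are functions of $(X_T,P_T^\perp X_B,P_T^\perp\xi)$. Given these variables, $X_T^+X_Bx$ has the law of $\|x\|X_T^+\zeta$ for every fixed $x$, with $\zeta$ standard Gaussian. By (F3) and Hölder's inequality, $\|X_T^+X_Bz_B\|$ and $\|\delta_T\|$ have $L^{4r}$ norms at most $C\sqrt\omega$.

The only remaining term of $\Xi_A$ is $\langle X_T^+\xi,\delta_T\rangle$. Given $(X,P_T^\perp\xi)$, it is a centred Gaussian variable with standard deviation at most $\|X_T^+\|\,\|\delta_T\|$. Its $L^r$ norm is thus at most $C\sqrt{r\omega/n}\le C\omega$. This proves (14).

**Step 4: effect of the selected support.** For $A\ne S$, take $r=r_j=f(j)\wedge cn$, which is eventually at least $4$. Let $\omega_A$ be the bound in (14) multiplied by $e^{3f(j)/r_j}$. By Markov's inequality,
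$$\mathbf P(\Xi_A>x\omega_A)\le x^{-4}e^{-3f(j)}\qquad(x\ge1).$$
At most $e^{2f(j)}$ sets $A$ have a given value of $j$, and $\sum_{1\le j\le2s}e^{-f(j)}\le1$. So $\mathcal K=\max_{A\ne S}\Xi_A/\omega_A$ satisfies $\|\mathcal K\|_{L^2}\le2$.

We have $j+r_j\le2f(j)$, $f(j)\le f(u)+f(v)\le W_A$ and $1+b\le e^{2W_A/n}$. These imply $\omega_A\le Cn^{-1}W_Ae^{CW_A/n}$. Since $\Xi_S=0$, Hölder's inequality, (12) and (13) yield
$$\mathbf E\,\Xi_{\hat S}\le\frac Cn\,\|\mathcal K\|_{L^2}\|W\|_{L^4}\|e^{CW/n}\|_{L^4}=o\Big(\frac{l+\Gamma}n\Big). \tag{15}$$

**Step 5: effect of the correction.** For all real $x$ and $y$,
$$|g_n(y)-g_n(x)|=\frac{|y-x|\,|1-nxy|}{(1+nx^2)(1+ny^2)}\le\frac{|y-x|}{\sqrt{1+nx^2}},\qquad g_n^2(x)\le\frac1{n(1+nx^2)} .$$
Expand the square and apply the Cauchy–Schwarz inequality. The left side of (8) is then at most
$$C\,\mathbf E\,\Xi_{\hat S}+C\Big(\mathbf E\|D_{\hat S}\|^2\cdot\frac1n\sum_{i\in S}\mathbf E\frac{1+nz_i^2}{1+n(\hat\beta^S_i)^2}\Big)^{1/2}.$$
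Since $n\beta_i^2\le2\big(1+n(\hat\beta_i^S)^2\big)(1+nz_i^2)$, the sum is at most
$$2\sum_{i\in S}\frac{\mathbf E(1+nz_i^2)^2}{n\beta_i^2}\le C\Gamma.$$
Together with (15), this proves (8). ∎

### Proof of Corollary 8

Theorem 5 shows that $a^*(p,s)$ is finite. Let $L=\log m$. Both $t_m$ and $\mu_m$ equal $\sqrt{2L}+O(\log L/\sqrt L)$. For fixed $x\in\mathbb R$, take
$$a=\sqrt{2L}+\sqrt{2\log L-\log\log L+x}.$$
Then $a^2\bar\Phi(a-\mu_m)$ and $t_m^2\bar\Phi(a-t_m)$ both converge to $ce^{-x/2}$, with $c$ an absolute constant. Theorem 2 applies when $x$ is sufficiently negative, and Theorem 5 applies when $x$ is sufficiently large. This proves part 1.

Part 2 follows from Theorems 3 and 6.

For part 3, Theorems 4 and 7 place $a^*(n,p,s)^2$ between the two values
$$\max_{1\le k\le s}\frac{e^{2(1\pm\epsilon)f(k)/n}-1}{k}.$$
When $f(s)=o(n)$, these are asymptotic to $2(1\pm\epsilon)\log(p)/n$. Let $\epsilon\to0$. ∎
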